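# Knowing How Many Factors Changed: Lower Bounds and a Five-Value Threshold for Discrete Disentanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous factors of variation can be identified from pairs of observations that differ in exactly $k$ factors, provided the shared sets satisfy an intersection condition (Locatello et al., 2020). We ask how far this guarantee extends to factors with finitely many values, keeping the generator injective and the number of changed factors exactly $k$.

First, we prove minimax lower bounds for $d$ factors with $q$ values each, where $d$ is a multiple of 12. For suitable sharing distributions and generators, a learner with unlimited data and $d$ coordinates of $q$ values explains on average at most a fraction $2^{-d+O(\log d)}$ of a factor's variance if $q=2$, $1/(d-1)$ if $q=3$, and $1/4$ if $q=4$. For $q\ge5$, all factors are recovered.

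Second, we classify grids with $d\geq5$ factors of arbitrary sizes. The guarantee holds for every admissible sharing distribution if and only if the list of sizes contains none of $(2,2)$, $(2,4,4)$, $(4,4,4)$ and $(3,3,3,3)$. The positive direction needs neither independent factors nor knowledge of $k$.

## 1 Introduction

Without inductive biases, independent observations do not determine their factors of variation (Locatello et al., 2019). Pairs of related observations can. Locatello et al. (2020) showed that a learner need not be told which factors differ within a pair, as long as it is told how many. Their theorem concerns continuous factors and smooth generators. Many factors, such as shape or object class, take only a few values, and all five benchmarks in their study are finite grids. On a finite grid, any permutation of the images is a candidate reparameterization, and smoothness excludes nothing.

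A small example shows what can go wrong. Take four factors in $\mathbb F_3$, and let exactly three change in every pair. Add the sum of the four factors to each of them. In the new coordinates, exactly three entries still change in every pair, yet each new coordinate is independent of each true factor.

We study how severe such failures can be and on which grids they occur. Throughout, the generator is injective, exactly $k$ factors take a different value in the second observation, and the sharing patterns distinguish the factors (Section 3). Our contributions are:

- We prove lower bounds for factors with two, three or four values. They apply to every learner whose representation has the size of the true grid, even if it knows the pair distribution and the sharing distribution exactly.
- We identify four patterns of factor sizes, each of which breaks the guarantee on any grid with at least five factors that contains it.
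- We prove that there are no other obstructions. Moreover, among models with at most one binary factor, every factor with at least five values is identified, even when smaller factors are not.

## 2 Related work

Shu et al. (2020) give guarantees for pairs annotated with the shared or changed factors. Later work treats invariant content (von Kügelgen et al., 2021), sparse perturbations (Ahuja et al., 2022), interventions (Brehmer et al., 2022) and partially overlapping views (Yao et al., 2024), all with continuous latent variables. Results for discrete factors have used other signals, such as discontinuities of a density (Barin-Pacela et al., 2024) or structure in the measurement model (Zhang et al., 2026).

The closest results are combinatorial. Krasin (2006) and De Winter & Korb (2016) determine the permutations of the Boolean cube that preserve one Hamming distance. Muzychuk (1992) shows that Hamming schemes on more than four symbols have no nontrivial fusions. The threshold five is thus known when all factors have the same size and every $k$-subset can change. Eberhard & Muzychuk (2023) study primitive schemes with arbitrary change patterns, for equal alphabets that are sufficiently large in terms of $d$. We allow arbitrary separating families of $k$-subsets and unequal sizes, obtain a threshold independent of $d$, and classify the exceptions below it.

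Several ingredients are classical. The maps over $\mathbb F_3$ and $\mathbb F_4$ in our examples come from the standard relation between Hamming weight and quadratic or Hermitian forms. Shrinking the support of a permutation by commutators goes back to Jordan and Bochert (see Dixon & Mortimer, 1996). Taking powers modulo a prime is a method of Schur (see Wielandt, 1964).

## 3 Generative models

**Exact-change model.** A *grid* is a finite product $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_d$ with $d\ge2$ and sizes $q_i=|\mathcal Z_i|\ge2$. Write $\Delta(z,z')=\{i:z_i\ne z_i'\}$. A *model* consists of a grid, an injective generator $g$, a nonempty family $\mathcal F$ of $k$-subsets of $[d]$, and a distribution of $(z,z')$ whose support is exactly
$$\{(z,z'):\Delta(z,z')\in\mathcal F\}.$$
We observe $(x_1,x_2)=(g(z),g(z'))$. The shared set is $S=[d]\setminus\Delta(z,z')$.

A model is *standard* if $z$ is uniform, $S\sim p(S)$ is independent of $z$, and each factor outside $S$ moves independently to a uniformly chosen different value. All our counterexamples are standard.

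A resampled continuous factor changes almost surely, and Locatello et al. (2020, Eqs. (5) and (8)) use this in both their algorithm and their proof. Our model keeps that property. Their experiments allow a resampled discrete factor to repeat its value. That is a different model, and our theorems make no claim about it.

**Sharing patterns.** The intersection condition of Locatello et al. (2020) is that, for independent $S,S'\sim p(S)$,
$$P(S\cap S'=\{i\})>0\quad\text{for all } i\in[d]. \tag{1}$$
A model is *separating* if for all $i\neq j$ some $C\in\mathcal F$ contains $i$ but not $j$. Condition (1) implies separation: if $S\cap S'=\{j\}$, one of the two sets omits $i$. Separation also permits sparse changes, whereas (1) forces $k\ge(d-1)/2$.

**Recovered factors.** Suppose that the observed pairs of two models, with generators $g$ and $\hat g$, have the same support. Then $h=\hat g^{-1}\circ g$ is a bijection between their grids. Factor $i$ is *recovered* if one coordinate of $h(z)$ is a bijective function of $z_i$ and the remaining coordinates do not depend on $z_i$.

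**Disentanglement score.** Consider a standard model with all $q_i=q$, and an encoder $r=(r_1,\dots,r_d)$ whose coordinates take at most $q$ values. Define
$$R^2(r_j,z_i)=\frac{\sum_a \operatorname{Var}P(z_i=a\mid r_j(x_1))}{\sum_a\operatorname{Var}\mathbf 1\{z_i=a\}},\qquad D(r)=\frac1d\sum_{i=1}^d\max_j R^2(r_j,z_i).$$
This is the average fraction of a factor's one-hot variance explained by the best single coordinate. A disentangled encoder has $D(r)=1$. The limit on the number of values prevents one coordinate from storing the entire image.

## 4 Lower bounds and identifiability

A *learner* is any rule, possibly randomized, that receives $p(x_1,x_2)$, $k$ and $p(S)$ and returns an encoder as above.

**Theorem 1.** *Let $d$ be a positive multiple of 12 and let $q\in\{2,3,4\}$. There is a distribution $p(S)$ satisfying (1) such that, for every learner, some standard model on $[q]^d$ with this $p(S)$ has*
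$$\mathbb E\,D(r)\le\rho_q,\qquad \rho_2=\frac{d}{\binom{d}{d/2+1}},\qquad\rho_3=\frac1{d-1},\qquad\rho_4=\frac14 .$$

To treat unequal sizes, we say that a grid has an *obstruction* if its multiset of sizes contains one of
$$(2,2),\qquad(2,4,4),\qquad(4,4,4),\qquad(3,3,3,3).$$

**Theorem 2.** *On every grid with $d\ge5$ that has an obstruction, there are two standard models with the same $p(S)$, satisfying (1), and the same $p(x_1,x_2)$, for which some factor is not recovered.*

**Theorem 3.** *Consider two separating models, each with at most one binary factor, whose observed pairs have the same support. Their grids, families and values of $k$ are not assumed to be equal.*

*(a) Every factor with at least five values is recovered.*

*(b) If the first grid has no obstruction, every factor is recovered.*

Together, Theorems 2 and 3 give the classification.

**Corollary 4.** *Fix a grid with $d\ge5$. Matching $p(x_1,x_2)$ recovers all factors for every pair of models on this grid satisfying (1) if and only if the grid has no obstruction.*

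**Discussion.** For $q\ge5$, a learner attains $D(r)=1$ by inverting any separating model on $[q]^d$ that matches the data. For $q\le4$, neither more data nor more computation avoids Theorem 1. Its generators are linear over $\mathbb F_q$, and the bound holds even if the learner is told so.

Theorem 3 uses only which pairs can occur. The factors may therefore be dependent, and the probability of a change may depend on the current state, as long as the support is as specified. The proofs are in Appendices A–C.

## 5 Consequences

### 5.1 Which benchmark grids are covered?

The following conclusions assume exact-change pairs, separating patterns, and distinct images for distinct grid points.

| Data set | Factor sizes | Obstruction |
|---|---|---|
| dSprites | 3, 6, 40, 32, 32 | none |
| Cars3D | 4, 24, 183 | none |
| SmallNORB, including instance | 5, 10, 9, 18, 6 | none |
| Shapes3D | 10, 10, 10, 8, 4, 15 | none |
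| MPI3D (Gondal et al., 2019) | 6, 6, 2, 3, 3, 40, 40 | none |
| MPI3D restricted to four colors and four shapes | 4, 4, 2, 3, 3, 40, 40 | $(2,4,4)$ |

**Summary.** The guarantee extends to all five full grids. On the restricted MPI3D grid, an admissible sharing distribution leaves color, shape and size entangled.

### 5.2 Can the remaining assumptions be dropped?

The limit of one binary factor in Theorem 3(a) is sharp. In the $(2,2)$ example of Appendix B, a third factor of any size fails to be recovered. Some restriction on the number of changes is also necessary, since otherwise $z'$ could be independent of $z$.

**Summary.** Taking many values does not by itself make a factor identifiable.

## 6 Conclusion

For exact-change pairs, the guarantee of Locatello et al. (2020) extends to factors with five or more values and can fail badly with four or fewer. On grids with at least five factors, four patterns account for all failures. We have not settled every grid with four factors, for example $(3,4,4,4)$. We also do not claim that the values $\rho_q$ are the smallest possible.

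## A Proof of Theorem 1

We first reduce the bound to constructing many coordinate systems for one pair distribution, and then give a construction for each $q$. In all three, $x_1$ is uniform on $\mathbb F_q^d$, the difference $x_2-x_1$ is independent of $x_1$, and the factors are linear forms in the observation. The *weight* of a vector is its number of nonzero entries.

**Step 1: an averaging bound.** Fix a pool of pairwise non-proportional nonzero linear forms. As functions of $x_1$, they are uniform and pairwise independent. Suppose a random model always has the same $p(S)$ and $p(x_1,x_2)$, and takes its factors from the pool, up to scalars. Suppose also that it uses each form with probability $\rho$.

For a function $f$ of $x_1$, let $P_f$ be the orthogonal projection onto the mean-zero functions of $f$. For a form $f$ in the pool, put $e_a=\mathbf 1\{f=a\}-1/q$. Then $P_f=q\sum_a e_a\otimes e_a$ and $\sum_a\|e_a\|^2=(q-1)/q$. Hence
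$$R^2(r_j,f)=\frac{\operatorname{tr}(P_{r_j}P_f)}{q-1}.$$
By pairwise independence, the ranges of the $P_f$ are orthogonal. Since $P_{r_j}$ has rank at most $q-1$, we get $\sum_fR^2(r_j,f)\le1$.

The learner's input is the same for every model, so its output is independent of the model. Bounding the maximum in $D$ by a sum gives
$$\mathbb E\,D(r)\le\frac1d\sum_j\sum_f\rho\,\mathbb E\,R^2(r_j,f)\le\rho .$$
The same bound therefore holds for some fixed model.

**Step 2: two values.** Obtain $x_2$ by flipping one uniformly chosen bit of $x_1$. Let $k=d/2+1$, which is odd and coprime to $d$. For a uniformly random bijection $\tau:\mathbb Z/d\to[d]$, set
$$z_i=x_{\tau(i)}+x_{\tau(i+1)}+\dots+x_{\tau(i+k-1)} .$$
If $z=0$, then $x_{\tau(i)}=x_{\tau(i+k)}$ for all $i$. So $x$ is constant, and it is zero because $k$ is odd. The map is thus invertible.

Flipping a bit changes $k$ cyclically consecutive factors. The model is therefore standard, and $S$ is a uniform cyclic interval of length $d/2-1$. The intervals starting and ending at $i$ meet in $\{i\}$, which gives (1). The pool consists of all parities of $k$ bits. Each is used with probability $d/\binom dk$.

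**Step 3: three values.** Let $x_2-x_1$ be uniform among the vectors with exactly one zero entry. For a uniformly random permutation $\tau$, define blocks of two factors by
$$z_{2j-1}=x_{\tau(2j-1)}+x_{\tau(2j)},\qquad z_{2j}=x_{\tau(2j-1)}-x_{\tau(2j)} .$$
The invertible map $(a,b)\mapsto(a+b,a-b)$ exchanges the vectors of weight one and weight two in $\mathbb F_3^2$. So $z'-z$ is uniform among the vectors with weight two in one block and weight one in every other block. This is a standard model whose $p(S)$ does not depend on $\tau$.

To verify (1), take two shared sets that contain $i$, both omit the same other block, and make opposite choices in all remaining blocks. The pool consists of the $d(d-1)$ forms $x_a\pm x_b$ with $a<b$. Each is used with probability $1/(d-1)$.

**Step 4: four values.** Divide the coordinates into blocks of three. Let $x_2-x_1$ be uniform among the vectors of weight two in every block. Let $\omega$ generate $\mathbb F_4^\times$, and for $s\in\{0,1,2\}$ define
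$$M_s(v_0,v_1,v_2)=\big(v_0+v_1t+\omega^sv_2t^2\big)_{t\in\mathbb F_4^\times}.$$
This map is invertible by polynomial interpolation. A polynomial of degree at most two with exactly two nonzero coefficients has exactly one root in $\mathbb F_4^\times$. So $M_s$ permutes the vectors of weight two.

Choose one of $I,M_0,M_1,M_2$ uniformly and apply it to every block. The resulting model is standard, and $S$ picks one factor from each block independently and uniformly. Thus (1) holds. The rows of the four matrices are the three unit vectors and the nine vectors $(1,\alpha,\beta)$ with $\alpha\beta\ne0$. They are pairwise non-proportional, and each is used with probability $1/4$. ∎

## B Proof of Theorem 2

Call $|\Delta(z,z')|$ the *distance* between $z$ and $z'$.

**Step 1: small examples.** In each case we choose a set $K$ of three or four factors. We then give a bijection $h_K$ of their grid that preserves distance $|K|-1$ but not distance one.

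*Sizes $(2,2)$.* Add any third factor to form $K$, and choose a nonconstant $f:\mathcal Z_3\to\mathbb F_2$. Let
$$h_K(z)=(z_1+f(z_3),\,z_2+f(z_3),\,z_3).$$
Consider a pair at distance two. If it shares $z_3$, both bits differ before and after applying $h_K$. Otherwise exactly one bit differs, before and after. Changing only $z_3$ can change all three coordinates.

*Sizes $(4,4,4)$ and $(2,4,4)$.* On $\mathbb F_4$, put $\operatorname{Tr}(a)=a+a^2\in\mathbb F_2$. The map
$$h_K(v)=v+\operatorname{Tr}(v_1+v_2+v_3)\,(1,1,1)$$
is an additive involution of $\mathbb F_4^3$, and it preserves $\mathbb F_2\times\mathbb F_4^2$. The parity of the weight of $v$ is $\sum v_i^3$. Since
$$\sum_i(v_i+1)^3=\sum_iv_i^3+\operatorname{Tr}\Big(\sum_i v_i\Big)+1,$$
the map preserves this parity. It therefore preserves weight two. It sends $(0,\omega,0)$ to a vector of weight three.

*Sizes $(3,3,3,3)$.* On $\mathbb F_3^4$, let $h_K(v)=v+s\,(1,1,1,1)$ with $s=\sum v_i$. This is a linear involution, and $\sum(v_i+s)^2=\sum v_i^2+6s^2=\sum v_i^2$. It thus preserves weight modulo three, and hence weights two and three. It sends $(1,0,0,0)$ to a vector of weight four.

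**Step 2: adding the other factors.** Let $h=h_K\times\mathrm{id}$. If at least two factors lie outside $K$, allow the shared sets $\{i,j\}$ with $i\in K$ and $j\notin K$. Otherwise $d=5$ and $K$ consists of four ternary factors, and we allow all shared sets of size two. In both cases (1) holds and $h$ permutes the allowed pairs.

Give each allowed $S$ probability proportional to $\prod_{i\notin S}(q_i-1)$. The standard model is then uniform on the allowed pairs, so $g$ and $g\circ h^{-1}$ generate the same distribution. Since $h$ does not preserve distance one, some factor is not recovered. ∎

## C Proof of Theorem 3

For a family $\mathcal C$ of subsets of $[d]$, let $\Gamma(\mathcal C)$ be the graph joining $y$ and $z$ when $\Delta(y,z)\in\mathcal C$. The empty set contributes loops. The family has *weight* $w$ if all its members have size $w$. A *$K$-fibre* is a class of the equivalence relation $\Delta(y,z)\subseteq K$. An *$i$-line* is an $\{i\}$-fibre.

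Let $H_i$ be the symmetric group of $\mathcal Z_i$, acting on coordinate $i$, and let $H=\prod_iH_i$. Hats refer to the second model. Identify the two grids through $h$. Then $\Gamma=\Gamma(\mathcal F)$ is one graph described in two coordinate systems, and $G=\langle H,\hat H\rangle$ is a group of automorphisms of $\Gamma$.

The argument has six steps:

1. We describe the partitions invariant under relabelling.
2. We show that the graph determines a line of a large factor from three of its points.
3. We find the automorphisms of smallest support that change a large factor.
4. We deduce part (a).
5. We separate the ternary factors from those with two or four values.
6. We recover the remaining factors.

### Step 1: invariant partitions

**Lemma 5.** *On a grid with at most one binary factor, every $H$-invariant equivalence relation is the partition into $K$-fibres for some $K$.*

*Proof.* Let $K$ be the set of $i$ for which pairs with $\Delta=\{i\}$ are equivalent. Points in the same $K$-fibre are then equivalent.

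Conversely, suppose $y\approx z$, and let $i\in\Delta(y,z)$ be nonbinary. Some transposition $t\in H_i$ fixes $y$ and moves $z$. Then $tz\approx y\approx z$, so $i\in K$. We may therefore replace all nonbinary coordinates of $z$ by those of $y$ without leaving the class. This shows that a binary coordinate in $\Delta(y,z)$ also lies in $K$. ∎

In particular, the components of $\Gamma(\mathcal C)$ are the $(\bigcup\mathcal C)$-fibres, and $\Gamma$ is connected.

Call $K$ *closed* if the partition into $K$-fibres is $G$-invariant. By Lemma 5, this means that the $K$-fibres are the $\hat K$-fibres for some set $\hat K$ of factors of the second model. We call $\hat K$ the *partner* of $K$. Unions and intersections of closed sets are closed.

Say that $K$ *splits* if $K$ and $K^c$ are both closed. Each $K$-fibre meets each $K^c$-fibre exactly once, so their partners are then complementary and $h=h_K\times h_{K^c}$. The sets that split form a Boolean algebra. Factor $i$ is recovered exactly when $\{i\}$ splits and has a singleton partner.

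### Step 2: lines of a large factor

In Steps 2–4, fix $i$ with $q=q_i\ge5$. Write points as $(a,u)$ with $a\in\mathcal Z_i$ and $u\in\mathcal Z_{-i}$. On $\mathcal Z_{-i}$, define
$$\Gamma_0=\Gamma(\{C\in\mathcal F:i\notin C\}),\qquad \Gamma_1=\Gamma(\{C\setminus\{i\}:i\in C\in\mathcal F\}).$$
These families have weights $k$ and $k-1$, so the graphs share no edge. The points $(a,u)$ and $(b,v)$ are adjacent exactly when either $a=b$ and $uv\in\Gamma_0$, or $a\ne b$ and $uv\in\Gamma_1$. By separation and Lemma 5, $\Gamma_0$ is connected. Let $N(u)$ be the neighborhood of $u$ in $\Gamma_1$.

**Lemma 6.** *Let $f$ be an automorphism of $\Gamma$.*

*(i) If $N(u)\subseteq N(v)$, then $u=v$.*

*(ii) If $f$ maps three points of an $i$-line $L$ into an $i$-line $L'$, then $f(L)=L'$.*

*(iii) If $f$ permutes the $i$-lines, then $f(a,u)=(\sigma(a),\varphi(u))$ for some permutations $\sigma$ and $\varphi$.*

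*Proof.* (i) Suppose $u\ne v$. Choose $j\in\Delta(u,v)$, taking the binary coordinate if it belongs to this set. Choose $C\in\mathcal F$ containing $i$ but not $j$. For each $l\in C\setminus\{i\}$, we can then pick $w_l\notin\{u_l,v_l\}$. Set $w_l=u_l$ elsewhere. Now $w\in N(u)$, but $|\Delta(w,v)|\ge k$, so $w\notin N(v)$.

(ii) Write $L=\mathcal Z_i\times\{u\}$ and $L'=\mathcal Z_i\times\{u'\}$. For distinct $a,b,c$, the vertices adjacent to $(a,u)$ and $(b,u)$ but not to $(c,u)$ form the set $\{c\}\times N(u)$.

Let $y$ be any further point of $L$. Name the three given points so that $f(c,u)=(c',u')$ with $c'\ne f(y)_i$. Then $f$ maps $\{c\}\times N(u)$ onto $\{c'\}\times N(u')$. Since $y$ is adjacent to all of the first set, $f(y)$ is adjacent to all of the second. Thus $N(u')\subseteq N(f(y)_{-i})$, and (i) gives $f(y)\in L'$.

(iii) Write $f(a,u)=(\sigma_u(a),\varphi(u))$. The edges between two distinct lines form a perfect matching exactly when the lines are adjacent in $\Gamma_0$. This matching joins equal values of $a$. Hence $\sigma_u=\sigma_v$ along every edge of the connected graph $\Gamma_0$. ∎

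### Step 3: automorphisms of smallest support

**Lemma 7.** *An automorphism of $\Gamma$ that changes coordinate $i$ of some point moves at least $2|\mathcal Z|/q$ points. Equality holds only for transpositions in $H_i$.*

*Proof.* Among such automorphisms, let $f$ be any one that moves the least number $m$ of points. It suffices to show that $f$ is a transposition in $H_i$.

Consider an $i$-line $L$ on which $f$ moves $n$ points. We count the pairs $(t,y)$ for which $t\in H_i$ is a transposition, $y\in L$, and $fty\ne tfy$.

- If $t$ moves $y$, then $f$ must move $y$ or $ty$. This gives at most $q(q-1)-(q-n)(q-n-1)$ pairs.
- If $t$ fixes $y$, then $f$ must move $y$, and $t$ must exchange $f(y)_i\neq y_i$ with a third value. This gives at most $n(q-2)$ pairs.

The total is at most $n(3q-n-3)$. For $n\geq1$, this is strictly less than $n\binom q2$ whenever $(q-1)(q-6)+2n>0$.

That leaves $q=5$ and $n\in\{1,2\}$. Here $f$ fixes three points of $L$, so $f(L)=L$ by Lemma 6(ii). Thus $n=2$, and $f$ acts on $L$ as a transposition. Six transpositions fail to commute with it, each at three points. The count is $18<20=n\binom52$.

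Lines with $n=0$ contribute nothing. Summing over lines and averaging over $t$, we find a commutator $tf^{-1}tf$ that moves fewer than $m$ points. By minimality, it preserves coordinate $i$. Every fixed point of $f^{-1}tf$ is therefore fixed by $t$. The two fixed sets have equal size, so they coincide. Hence $f$ preserves
$$U=\operatorname{Fix}(t)=\{y:y_i\notin\{a,b\}\},\qquad\text{where } t=(a\;b).$$

The neighbors of $(c,u)\in U$ outside $U$ form the set $\{a,b\}\times N(u)$. By Lemma 6(i), two points of $U$ lie on the same $i$-line exactly when they have the same neighbors outside $U$. Each line has $q-2\ge3$ points in $U$. Lemma 6(ii) and (iii) now give $f=\sigma\times\varphi$, with $\sigma\ne\mathrm{id}$.

Such a map fixes at most $(q-2)|\mathcal Z|/q$ points, with equality only when $\sigma$ is a transposition and $\varphi=\mathrm{id}$. Minimality forces equality. ∎

### Step 4: proof of part (a)

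Let $f$ be any automorphism of $\Gamma$, and let $t\in H_i$ be a transposition. By Lemma 7, $ftf^{-1}$ either is a transposition in $H_i$ or preserves coordinate $i$.

The same alternative holds for all $t$. Otherwise two transpositions sharing one symbol would fall under different alternatives. The product of their conjugates would have order three while acting on coordinate $i$ as a transposition, which is impossible. There are thus two cases.

- **(I)** $fH_if^{-1}=H_i$. Then $f$ permutes the $i$-lines, so $f=\sigma\times\varphi$.
- **(II)** $fH_if^{-1}$ preserves coordinate $i$. Then $f(y)_i$ is constant on each $i$-line, so $Y_f=\{y:f(y)_i=y_i\}$ has exactly $|\mathcal Z|/q$ points.

A transposition of a nonbinary factor of the second model fixes at least a third of the points. It must therefore be in case (I).

Suppose that the second model has a binary factor whose transposition $s$ is in case (II). The set $Y_s$ is preserved by $s$. It is also preserved by every other transposition generating $\hat H$, since these commute with $s$ and have the form $\sigma\times\varphi$. This contradicts the transitivity of $\hat H$.

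Every element of $\hat H$ consequently has the form $\sigma\times\varphi$, so $\{i\}$ splits. Let $\hat K$ be its partner. Then $H_i$ acts as the full symmetric group on $\hat{\mathcal Z}_{\hat K}$ and fixes the other coordinates.

If $\hat K$ contained distinct $j$ and $l$, choose an edge whose changed set $\hat C$ contains $j$ but not $l$. Some element of $H_i$ would send it to an edge with changed set $\hat C\cup\hat K$, which has more than $\hat k$ elements. So $\hat K$ is a singleton. This proves (a).

### Step 5: separating the ternary factors

Assume from now on that the first grid has no obstruction. Let $T$ be its set of ternary factors, and $E$ its set of factors with two or four values. Then $|T|\le3$ and $|E|\le2$. Applying (a) in both directions shows that $T\cup E$ splits, and that its partner consists of factors with at most four values.

Let $A_C$ be the zero-one matrix of the relation $\Delta=C$. Put $A_i=A_{\{i\}}$ and $A_{\mathcal C}=\sum_{C\in\mathcal C}A_C$. These matrices commute, and
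$$A_C=\prod_{i\in C}A_i,\qquad A_i^2=(q_i-1)I+(q_i-2)A_i .$$
For a family of subsets of $T\cup E$, it follows that
$$A_{\mathcal C}^2\equiv\sum_{C\in\mathcal C}A_{C\cap T}\pmod 2. \tag{2}$$

Call $\mathcal C$ *invariant* if $A_{\mathcal C}$ commutes with $G$. In that case $\bigcup\mathcal C$ is closed. The orbits of $H$ on ordered pairs are the relations $\Delta=C$. So if a matrix commutes with $G$, the positions where its entries lie in a given set of values define an invariant family.

For $K\subseteq[d]$ and $U\subseteq K^c$, put
$$\mathcal F_U=\{C\cap K:C\in\mathcal F,\ C\setminus K=U\}.$$
The nonempty families of this form are the *sections* on $K$. The weight of $\mathcal F_U$ is $k-|U|$.

Suppose $K$ splits. Fix $u,v\in\mathcal Z_{K^c}$ with $\Delta(u,v)=U$, and let $\hat U$ be their changed set in the second model. Then $h_K$ is an isomorphism from the graph of $\mathcal F_U$ to that of $\hat{\mathcal F}_{\hat U}$, which we call its *partner section*. In particular, $\mathcal F_U$ is invariant. Every section on $\hat K$ arises in this way.

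**Lemma 8.** *Every closed $K\subseteq T$ splits.*

*Proof.* Comparing fibre sizes shows that $\hat K$ consists of ternary factors. Write $h(y,u)=(h_u(y),\psi(u))$ for $y\in\mathcal Z_K$ and $u\in\mathcal Z_{K^c}$.

Suppose an edge joins the fibres of $u$ and $v$. Let $B$ and $\hat B$ be the matrices, on $\mathcal Z_K$ and $\hat{\mathcal Z}_{\hat K}$, of the sections given by $\Delta(u,v)$ and $\Delta(\psi u,\psi v)$. Then $B(y,z)=\hat B(h_uy,h_vz)$. Multiplying by the transpose gives $B^2(y,z)=\hat B^2(h_uy,h_uz)$.

By (2), both matrices are idempotent modulo two. So $B(y,z)=\hat B(h_uy,h_uz)$, and the points $h_uz$ and $h_vz$ have the same neighborhood in $\hat B$.

Distinct points $y,y'$ of a ternary grid have different neighborhoods under any nonempty family of constant weight. To see this, take a member $C$ and put $W=\Delta(y,y')$. If $W\not\subseteq C$, choose $w$ with $\Delta(w,y)=C$ and $\Delta(w,y')=C\cup W$. If $W\subseteq C$, choose $w$ with $\Delta(w,y)=C$ and $\Delta(w,y')=C\setminus W$. In either case $w$ is adjacent to $y$ but not to $y'$.

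Hence $h_u=h_v$. Since $\Gamma$ is connected, $h_u$ does not depend on $u$. ∎

**Lemma 9.** *The set $T$ splits.*

*Proof.* Let $T_0$ be the largest closed subset of $T$. It splits by Lemma 8. Suppose $T_0\neq T$. By maximality,
$$\text{no invariant family of subsets of }T\setminus T_0\text{ has a nonempty member.} \tag{3}$$

The set $(T\setminus T_0)\cup E$ splits, and one of its sections has a member meeting $T$. Take a pair of points with that changed set. Its $G$-orbit is the edge set of $\Gamma(\mathcal C)$ for an invariant family $\mathcal C$ contained in the section. Thus $\mathcal C$ has constant weight, and $A_{\mathcal C}^2$ is constant on the edges of $\Gamma(\mathcal C)$.

By (2) and (3), every nonempty trace $U=C\cap T$ occurs for an even number of sets $C\in\mathcal C$. Sets with the same trace meet $E$ in subsets of equal size. Since $|E|\le2$, we must have $E=\{1,2\}$, say, and the sets with trace $U$ are $U\cup\{1\}$ and $U\cup\{2\}$. The only possible member with empty trace is $E$. Therefore
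$$A_{\mathcal C}=BR+\varepsilon P,\qquad B=A_{\mathcal U},\quad R=A_1+A_2,\quad P=A_1A_2 .$$
Here $\mathcal U$ is the family of nonempty traces and $\varepsilon\in\{0,1\}$. If $\varepsilon=1$, then $\mathcal U$ consists of singletons. We examine
$$A_{\mathcal C}^2=B^2R^2+2\varepsilon BRP+\varepsilon P^2$$
in three cases.

*Sizes $(q_1,q_2)=(2,4)$.* We have
$$R^2=4I+2A_2+2P,\qquad RP=3A_1+A_2+2P,\qquad P^2=3I+2A_2 .$$
Fix $U\in\mathcal U$, and let $\beta$ be the coefficient of $A_U$ in $B^2$. It is odd by (2), and equals one if $\varepsilon=1$. The coefficients of $A_UA_1$ and $A_UA_2$ in $A_{\mathcal C}^2$ are $6\varepsilon$ and $2\beta+2\varepsilon$. They differ, contradicting constancy on edges.

*Sizes $(4,4)$ and $\varepsilon=0$.* Put $J=I+R+P$. Then $R^2=4I+2J$ and $J^2=16J$, so $A_{\mathcal C}^2=4B^2+2B^2J$. By (2), the entries congruent to $2$ modulo $4$ mark exactly the ones of the zero-one matrix $BJ$. Thus $BJ$ commutes with $G$, and so does
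$$4B^2=A_{\mathcal C}^2-\tfrac18(BJ)^2 .$$
The odd entries of $B^2$ show that $\mathcal U$ is invariant, contradicting (3).

*Sizes $(4,4)$ and $\varepsilon=1$.* Let $m=|\mathcal U|\geq1$, and let $B_2$ be the sum of $A_W$ over the two-element subsets $W$ of $\bigcup\mathcal U$. Then $B^2=2mI+B+2B_2$, $RP=3R+4P$ and $P^2=9I+6R+4P$. Hence
$$A_{\mathcal C}^2=(12m+9)I+(4m+6)R+(4m+4)P+B(6I+8R+10P)+B_2(12I+4R+4P).$$
The entries equal to $6$ mark exactly the ones of $B$. Again $\mathcal U$ is invariant, contradicting (3). ∎

### Step 6: recovering the small factors

Both $T$ and $E$ now split. Their partners have the same lists of factor sizes as they do. Indeed, with at most one binary factor, a product of numbers from $\{2,3,4\}$ determines those numbers.

The *Hamming graph* joins points at distance one. We use the standard fact that an isomorphism of Hamming graphs recovers every factor. Its proof is short: the maximal cliques are the lines, and opposite edges of an induced four-cycle have the same direction. So all lines in one direction are mapped to lines in one direction.

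*The factors in $E$.* Only $|E|=2$ needs an argument. By separation, each of the two singletons occurs in a section of weight one. The partner of such a section has no loops, so its weight is positive. Its weight is not two, for the following reasons.

- For sizes $(4,4)$, graphs of weight one have degree $3$ or $6$, while the graph of weight two has degree $9$.
- For sizes $(2,4)$, graphs of weight one have degree $1$ or contain a triangle, while the graph of weight two is bipartite of degree $3$.

Thus $h_E$ maps the Hamming graph into the Hamming graph. The two have equally many edges, so $h_E$ is an isomorphism and both factors are recovered.

*The factors in $T$.* Suppose the set $K\subseteq T$ of unrecovered factors is nonempty. It splits, and $|K|\in\{2,3\}$. No nonempty proper subset of $K$ is closed: by Lemma 8 it would split, and it or its complement in $K$ would be a recovered singleton. Every section on $K$ of positive weight therefore covers $K$. Its graph on $\mathcal Z_K$ is connected, as is the graph of its partner.

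Let $|K|=2$. All factors outside $K$ are recovered, so a section of weight $w$ has a partner of weight $w+\hat k-k$. By separation, both models have a section of weight one, and the corresponding section of the other model has positive weight. Hence $\hat k=k$. A connected section of weight one is the Hamming graph, so $h_K$ preserves that graph. This is a contradiction.

Let $|K|=3$. The connected families of positive constant weight are:

| Family | All singletons | Two of the three pairs | All three pairs | $\{K\}$ |
|---|---|---|---|---|
| Degree | 6 | 8 | 12 | 8 |

If a section has weight one, its degree shows that $h_K$ preserves the Hamming graph. Otherwise separation forces each of the three pairs to occur in some section. Then either one section has degree $12$, or two distinct sections consist of two pairs each. In the latter case, their partners are distinct graphs of degree $8$ with a common edge, so each partner also consists of two pairs.

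In both cases, $h_K$ preserves the graph of all pairs at distance two. In that graph, points at distance one have four common neighbors, while points at distance three have six. So $h_K$ preserves the Hamming graph here too, which is again a contradiction. Therefore $K$ is empty, and (b) follows. ∎

**Final remarks.** The bounds $|E|\le2$ and $|T|\le3$ are used only in Lemma 9 and Step 6. Appendix B shows that neither can be increased by one.
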